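\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\begin{document}

\title{\LARGE \bf Four Candidate Paths Suffice for the Dubins Interval Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Dubins interval problem asks for a shortest planar path of bounded curvature between two targets, with each terminal heading confined to an interval. Manyam, Rathinam, Casbeer and Garcia reduced it to 19 types of path. For any two distinct targets and any two closed intervals, we show that closed-form constructions and comparisons of angles leave at most four paths, and that these include every shortest path. Four is best possible, because some instances have exactly four shortest paths. If the intervals are disjoint, at most three paths remain and at most two are shortest.
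\end{abstract}

\section{Introduction}

A Dubins vehicle moves forward at constant speed and cannot turn on a circle of radius less than $\rho$. Dubins \cite{dubins} showed that a shortest path between two positions with prescribed headings has one of six forms, and a proof by optimal control was given in \cite{bcl}. In the Dubins interval problem, the departure angle may be chosen in a closed interval $\Theta_1$ and the arrival angle in a closed interval $\Theta_2$. The length is minimized over both angles and the path.

Manyam and Rathinam \cite{mr} introduced this problem to obtain lower bounds for the Dubins traveling salesman problem, and solved it by calculus. Manyam, Rathinam, Casbeer and Garcia \cite{mrcg} used the minimum principle to obtain a list of 19 types of path whose lengths are to be compared. V\'a\v{n}a and Faigl \cite{vf} extended that solution from points to target regions. As we recall, they also remark that the two types with two equal long arcs can be omitted, and we do not claim this reduction as new. When both headings are fixed, much more is known about which path to choose. There are the synthesis in \cite{bui}, the classification rules in \cite{sl,hy}, and a study of local and global minima in \cite{da}. We know of no corresponding selection rule, or sharp bound on the number of solutions, for intervals.

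This article provides both. We add necessary conditions to those of \cite{mrcg} and give a rule that discards a path by comparing its angles with those of another path. At most four paths survive in any instance with distinct targets. No rule that retains all shortest paths can guarantee fewer. The survivors are drawn from 17 types, and each type is needed on an open set of instances. The last section treats a fixed departure angle.

The proofs do not use the minimum principle. They record a path by the length it travels in each direction, as is customary for convex curves. Two paths are compared by integrating a sinusoid with prescribed zeros, a device familiar from proofs of the four-vertex theorem. The bound on the outer arcs in Cases 2 and 3 below is known for fixed headings from work on the reachable set \cite{ppf,pf}.

\section{Notations}

We scale so that $\rho=1$. Let $z\neq0$ be the vector from target 1 to target 2. Put $e(\theta)=(\cos\theta,\sin\theta)$ and $n(\theta)=(\sin\theta,-\cos\theta)$, so that $n'=e$. Congruence modulo $2\pi$ is written $\equiv$. We regard $\Theta_k$ as the periodic set $[\theta_k^{min},\theta_k^{max}]+2\pi\mathbb Z$. It may represent a single angle. It may also be all of $\mathbb R$; it then has no endpoints, and no path meets a condition that refers to them.

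A path of length $T$ is described by its heading, a $1$-Lipschitz function $\theta:[0,T]\to\mathbb R$ defined up to a multiple of $2\pi$. This covers all $C^1$, piecewise $C^2$ paths of curvature at most one. The path is \emph{feasible} if $\theta_d=\theta(0)\in\Theta_1$, $\theta_a=\theta(T)\in\Theta_2$ and $\int_0^Te(\theta(t))\,dt=z$. Feasible paths exist \cite{dubins}, and a shortest one exists by the Arzel\`a--Ascoli theorem. The letters $L$, $R$ and $S$ stand for a left arc of radius one, a right arc of radius one and a straight segment. A subscript on an arc gives its angle.

The \emph{net turn} of a path is $\theta_a-\theta_d$. Its \emph{range} is $A=[m,M]=\theta([0,T])$, and its \emph{base} $J=[u,v]\subseteq A$ is the interval with endpoints $\theta_d$ and $\theta_a$. A \emph{link} is a compact interval, possibly a point, with one endpoint in $\Theta_1$ and the other in $\Theta_2$, in either order. The \emph{density} of a path is
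\[
\kappa=2\cdot\mathbf 1_A-\mathbf 1_J .
\]
When $M-m\le2\pi$, we also view $\kappa$ as a function on the circle. Relations between densities are meant almost everywhere. Primes or subscripts show which path a quantity belongs to.

We use two symmetries. \emph{Reflection} replaces $\theta$ by $-\theta$ and reflects the instance. \emph{Reversal} replaces $\theta(t)$ by $\theta(T-t)$. It exchanges $\Theta_1$ and $\Theta_2$ and preserves $z$, $T$, $A$ and $J$.

\section{Main Result}

Consider the following 17 types of path.
\begin{enumerate}[{Case} 1:]
\item $S$, $LS$, $RS$, $SL$, $SR$, $LSL$, $LSR$, $RSL$ or $RSR$, where $S$ has heading $\phi$ and length $s\ge0$.
\item $L_\psi$, $RL_\psi$, $L_\psi R$ or $RL_\psi R$, where $\pi<\psi<2\pi$ and the right arcs have total angle at most $\psi$.
\item $R_\psi$, $LR_\psi$, $R_\psi L$ or $LR_\psi L$, where $\pi<\psi<2\pi$ and the left arcs have total angle at most $\psi$.
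\end{enumerate}
In Cases 2 and 3 we set $s=0$. An arc that precedes $S$, $L_\psi$ or $R_\psi$ is the \emph{entry arc}, and one that follows it is the \emph{exit arc}. These have positive length when present. A \emph{candidate} is a feasible path of one of the 17 types that satisfies three conditions.
\begin{enumerate}[({C}1)]
\item An entry arc $L$ starts at $\theta_1^{max}$, and an entry arc $R$ at $\theta_1^{min}$. An exit arc $L$ ends at $\theta_2^{min}$, and an exit arc $R$ at $\theta_2^{max}$.
\item $M-m<2\pi$, except that $M-m=2\pi$ is allowed for $LSL$ and $RSR$ with $s>0$.
\item No link contained in $A$ strictly contains $J$.
\end{enumerate}

For $p\le q\le p+2\pi$, let $E=[p,q]$ and $E^*=[q,p+2\pi]$ be complementary arcs of the circle. For candidates $P$ and $Q$, consider the conditions
\begin{equation}\label{eq:under}
\begin{aligned}
&\kappa_P\ge\kappa_Q\text{ on }E,&&\phi_P\in E\text{ if }s_P>0,\\
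&\kappa_P\le\kappa_Q\text{ on }E^*,&&\phi_Q\in E^*\text{ if }s_Q>0.
\end{aligned}
\end{equation}
We say that $P$ \emph{undercuts} $Q$ if $\kappa_P\ne\kappa_Q$ and \eqref{eq:under} holds for some arc $E$ of length less than $\pi$. A candidate \emph{survives} if no candidate undercuts it. All these notions are invariant under both symmetries.

\begin{theorem}\label{thm:main}
For any two distinct targets in the plane and any closed intervals $\Theta_1,\Theta_2$, the following hold.
\begin{enumerate}[(a)]
\item Every shortest path is a surviving candidate.
\item At most four candidates survive.
\item If $\Theta_1\cap\Theta_2=\emptyset$, at most three candidates survive and at most two paths are shortest.
\end{enumerate}
Moreover, among instances whose intervals have positive length:
\begin{enumerate}[(a)]
\setcounter{enumi}{3}
\item Some have exactly four shortest paths, and some with disjoint intervals have exactly two.
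\item For each of the 17 types, there is a nonempty open set of instances on which the shortest path is unique and is a candidate of that type only.
\end{enumerate}
\end{theorem}

\textbf{Remark:} Each type has at most one candidate, which is found in closed form. Indeed, every candidate satisfies
\begin{equation}\label{eq:closure}
z=2n(M)-2n(m)-n(v)+n(u)+s\,e(\phi).
\end{equation}
Collect $z$ and the terms fixed by (C1) into a known vector $y$. Then \eqref{eq:closure} reads $y=s\,e(\phi)$, or $y=\pm j\,n(\phi)+s\,e(\phi)$, or $y=j\,n(M)-j'n(m)$, where $j,j'\in\{1,2\}$ depend on the type. The norm of $y$ determines $s$ or $\psi$, its direction determines the remaining headings, and (C2) then fixes the arcs. (If $y=0$ in the first form, the path does not depend on $\phi$.) In \eqref{eq:under}, the arc $E$ can be shrunk until its endpoints are among the angles $m,u,v,M,\phi$ of the two paths. Thus, once the candidates are constructed, the survivors are read off from the cyclic order of these angles and their antipodes.

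\section{The rearrangement principle}

The \emph{heading measure} of a path is $\mu(B)=|\{t:\theta(t)\in B\}|$. The length of the path is the mass of $\mu$, and its displacement is the \emph{resultant} $\int e\,d\mu$.

Given a link $J=[u,v]$ inside an interval $A=[m,M]$, the \emph{sweep} is the path whose heading moves at unit rate along $u\to m\to M\to v$. Insert into it straight segments with lengths $s_i$ and headings $\phi_i\in A$. The result has heading measure $\kappa\,d\theta+\sum s_i\delta_{\phi_i}$, and either it or its reversal meets the angle constraints. In particular, every candidate has heading measure $\kappa\,d\theta+s\delta_\phi$. We need four facts.

\begin{fact}\label{f:sweep}
Every feasible path has $\mu=\kappa\,d\theta+\xi$, where $\xi$ is a nonnegative measure on $A$. If $\xi=s\delta_\phi$, then the path or its reversal is the sweep with straight segments of heading $\phi$ inserted.
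\end{fact}

\begin{proof}
After a reversal if necessary, the heading visits $\theta_d,m,M,\theta_a$ in this order. A $1$-Lipschitz function spends time at least $|B|$ in any Borel subset $B$ of its image. Applying this to the three stages gives
\[
\mu\ge(\mathbf 1_{[m,\theta_d]}+\mathbf 1_A+\mathbf 1_{[\theta_a,M]})\,d\theta .
\]
The bracket equals $\kappa$ if $\theta_d\le\theta_a$, and $\kappa+2\cdot\mathbf 1_J$ otherwise. If $\xi=s\delta_\phi$, then $\theta_d\le\theta_a$. Each stage is then monotone, since otherwise it would cover some interval twice. A monotone function is determined by its direction and its heading measure, which proves the second claim.
\end{proof}

\begin{fact}\label{f:chord}
A nonnegative measure $\eta$ on a closed interval $K$ of length at most $\pi$ has resultant $s\,e(\phi)$ with $\phi\in K$ and $0\le s\le\eta(K)$. The last inequality is strict unless $\eta$ is concentrated at one point.
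\end{fact}

\begin{proof}
The directions in $K$ form a convex cone. The rest is the triangle inequality.
\end{proof}

\begin{fact}\label{f:absorb}
Let a straight segment have length $s>0$ and heading $\phi$. For every small vector $y$, there is a path with the same terminal headings, displacement $s\,e(\phi)+y$ and length $s+e(\phi)\cdot y+O(|y|^2)$.
\end{fact}

\begin{proof}
By rotation and reflection, let $\phi=0$ and let the second coordinate of $y$ be nonnegative. The path $L_tSR_t$ with straight length $r$ has displacement
\[
(2\sin t+r\cos t,\;2-2\cos t+r\sin t).
\]
This map is nonsingular at $(t,r)=(0,s)$, and near that point its second coordinate has the sign of $t$. It therefore takes the required value with $0\le t=O(|y|)$. The length $2t+r$ exceeds the first coordinate by $O(t^2)$.
\end{proof}

\begin{fact}\label{f:sign}
If candidates $P,Q$ with $\kappa_P\ne\kappa_Q$ satisfy \eqref{eq:under}, then $(T_Q-T_P)\cos\frac{q-p}2>0$. In particular, $q-p\ne\pi$, and a candidate is strictly shorter than any candidate it undercuts.
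\end{fact}

\begin{proof}
The function $w(\theta)=\cos(\theta-\frac{p+q}2)-\cos\frac{q-p}2$ is positive on $(p,q)$ and negative on $(q,p+2\pi)$. Hence $\int w\,d(\mu_P-\mu_Q)>0$. The first term of $w$ contributes nothing, because both measures have resultant $z$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Lemmas \ref{l:atoms}--\ref{l:cand} show that shortest paths are candidates. Lemmas \ref{l:peaks}--\ref{l:central} count the survivors, and the last two lemmas give the examples.

\begin{lemma}\label{l:atoms}
A shortest path satisfies (C3), and its measure $\xi$ is a finite sum of atoms at congruent headings.
\end{lemma}

\begin{proof}
Let $J'$ be a link with $J\subseteq J'\subseteq A$. Then $\mu$ is the measure of the sweep for $(J',A)$ plus $\xi'=\xi+\mathbf 1_{J'\setminus J}\,d\theta$. Cut $A$ into finitely many intervals of length at most $\pi$. By Fact \ref{f:chord}, we may replace the part of $\xi'$ in each by a straight segment and obtain a feasible path. This path is strictly shorter if $\xi'$ has infinite support. So the support is finite, and $J'=J$.

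Realize $\mu$ by a sweep with one segment for each atom, and suppose two atoms lie at $\phi\not\equiv\phi'$. Shorten the second segment by $\epsilon$ and restore the displacement by applying Fact \ref{f:absorb} to the first. The length changes by $-\epsilon(1-\cos(\phi'-\phi))+O(\epsilon^2)$, which is negative for small $\epsilon$.
\end{proof}

We will often use the following consequence of (C3).
\begin{itemize}
\item[$(*)$] If $v<M$ and $v$ is the angle at target $k$, then $(v,M]$ misses $\Theta_k$, and so $v\equiv\theta_k^{max}$. If $m<u$ and $u$ is the angle at target $k$, then $[m,u)$ misses $\Theta_k$, and so $u\equiv\theta_k^{min}$.
\end{itemize}

Let $m<M$. Call the end $m$ \emph{tight} if $m=u$ and each of $\theta_d,\theta_a$ that equals $m$ is the upper endpoint of its interval. Call $M$ tight if $M=v$ and each of $\theta_d,\theta_a$ that equals $M$ is the lower endpoint of its interval. Any other end is \emph{loose}. Under (C3), an end that equals both $u$ and $v$ is tight, by $(*)$. Loose ends can therefore be \emph{trimmed}: if $A'$ is obtained by moving one or both loose ends slightly inward, then $J\cap A'$ is a link, and the new sweep has density $\kappa\mathbf 1_{A'}$.

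\begin{lemma}\label{l:loose}
Consider a shortest path with $m<M$. If $\xi$ has an atom at $\phi$, then every loose end is congruent to $\phi$. If $\xi=0$ and both ends are loose, then $M-m>\pi$.
\end{lemma}

\begin{proof}
Trim a loose end that is not congruent to $\phi$ by $\epsilon$, and let $\eta$ be the measure removed. Restore the displacement by Fact \ref{f:absorb}. The length changes by $-\int(1-\cos(\theta-\phi))\,d\eta+O(\epsilon^2)$, which is negative for small $\epsilon$. This proves the first claim.

For the second, suppose $M-m\le\pi$ and put $\phi=(m+M)/2$. The parts removed by trimming the two ends have components normal to $e(\phi)$ of opposite signs. These components tend continuously to zero with the amounts trimmed, so we can make them cancel. The removed measure then has resultant $s\,e(\phi)$, where $s\ge0$ is less than its mass. Inserting this segment gives a shorter feasible path.
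\end{proof}

\begin{lemma}\label{l:span}
If a shortest path has $M-m\ge2\pi$, then $A=J$, $M-m=2\pi$, and $\xi=s\delta_\phi$ with $s>0$ and $m<\phi<M$.
\end{lemma}

\begin{proof}
Define a link $K=[p,q]$ as $[u,v-2\pi]$ if $v-u\ge2\pi$, and as $[v,u+2\pi]$ otherwise. In both cases, the image of $\mu$ on the circle is at least Lebesgue measure plus the image of $\mathbf 1_K\,d\theta$. The remainder has resultant $y=z-\int_Ke\,d\theta$, so
\begin{equation}\label{eq:long}
T\ge2\pi+|K|+|y|.
\end{equation}
If $y=0$, or if its direction is congruent to a point of $K$, there is a feasible path of length $|K|+|y|<T$. Hence $y=s\,e(\phi)$ with $s>0$ and $q-2\pi<\phi<p$.

Insert this segment into the sweep with base $[q-2\pi,p]$ and range $[q-2\pi,q]$. Up to reversal, this is a feasible path of length $2\pi+|K|+|y|$. It is therefore shortest, and equality holds in \eqref{eq:long}. If $p<q$, its upper end is loose and not congruent to $\phi$, contrary to Lemma \ref{l:loose}. So $|K|=0$, which means $v-u=2\pi$. Equality in \eqref{eq:long} forces the remainder to be concentrated at the direction $\phi\not\equiv u$, and the claims follow.
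\end{proof}

\begin{lemma}\label{l:cand}
Every shortest path is a surviving candidate.
\end{lemma}

\begin{proof}
By Lemmas \ref{l:atoms} and \ref{l:span}, $\xi=s\delta_\phi$ with $s\ge0$. If $s=0$ and one end is tight, choose $\phi$ to be the other end. By Lemmas \ref{l:loose} and \ref{l:span}, one of the situations below occurs, and Fact \ref{f:sweep} gives the form of the path.
\begin{center}\small
\begin{tabular}{ll}
\hline
Situation & Path\\ \hline
$m=M$ & $S$\\
$m<\phi<M$, $s>0$, both ends tight & $LSL$, $RSR$\\
$\phi=M$, $m$ tight & $LS$, $SR$, $LSR$\\
$\phi=m$, $M$ tight & $RS$, $SL$, $RSL$\\
$s=0$, both ends loose & Cases 2 and 3\\ \hline
\end{tabular}
\end{center}
In the last row, $\psi=M-m\in(\pi,2\pi)$, and the outer arcs have total angle $(u-m)+(M-v)\le\psi$. In every row, the terminal angle of an entry or exit arc is either a tight end or is covered by $(*)$. This gives (C1). Lemmas \ref{l:span} and \ref{l:atoms} give (C2) and (C3). The path survives by Fact \ref{f:sign}.
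\end{proof}

We now count the survivors. Ignoring straight segments of length zero, every candidate has exactly one of five shapes.
\begin{center}\small
\begin{tabular}{ll}
\hline
Shape & Segments of positive length\\ \hline
plain & $S$, $L$, $R$\\
monotone & $LSL$, $RSR$\\
zigzag & $RLR$, $LRL$\\
peak & $LS$, $SR$, $LR$, $LSR$\\
valley & $RS$, $SL$, $RL$, $RSL$\\ \hline
\end{tabular}
\end{center}
A peak has $u=m$, and it has $v<M$ or $s>0$. By (C1):
\begin{itemize}
\item[$(**)$] If a peak has $s>0$, then $\phi=M$, and $m\equiv\theta_k^{max}$ for each target $k$ whose angle is $m$.
\end{itemize}

Call two distinct candidates \emph{twins} if their densities agree on the circle. Twins have the same vector $s\,e(\phi)$. If $M-m<2\pi$, the density determines $A$. It also determines $J$; when $J$ is a point this follows from (C3). The twins are then reversals of each other. If $M-m=2\pi$, one is $LSL$ and the other is $RSR$. In either case, twins have the same shape and opposite net turns, and a candidate has at most one twin.

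Call $P$ and $Q$ \emph{comparable} if \eqref{eq:under} holds for an arc $E$ of any length. This relation is symmetric. By Fact \ref{f:sign}, \emph{two distinct comparable survivors are twins}. Each of the following tests implies comparability.
\begin{enumerate}[({T}1)]
\item $\kappa_P\le\kappa_Q$ everywhere. Take $E$ to be a point, namely $\phi_P$ if $s_P>0$. Here $P$ undercuts $Q$ if the densities differ.
\item $s_P=0$ and $\kappa_P\le1$ on $J_Q$. Take $E^*=A_Q$. Here $P$ undercuts $Q$ if the densities differ and $|A_Q|>\pi$.
\end{enumerate}
In particular, a plain candidate is comparable with every candidate. If one survives, there are at most two survivors.

\begin{lemma}\label{l:peaks}
Any two peaks are comparable, and twin peaks exist only if $\theta_1^{max}\equiv\theta_2^{max}$. The same holds for valleys, with the lower endpoints in place of the upper ones.
\end{lemma}

\begin{proof}
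Let $P,P'$ be peaks, and put $D=[v,M]$ and $D'=[v',M']$. Then $\kappa=\mathbf 1_A+\mathbf 1_D$, and likewise for $P'$. View these intervals as arcs of the circle. Up to exchanging the paths, there are three cases.

First, let $A\subseteq A'$. Then \eqref{eq:under} holds with $E=D$.

Second, let $D\subseteq D'$, with neither range containing the other. If $s=0$, use (T2). If $s>0$, choose representatives with $v'\le v\le M\le M'$, so that $m<m'$. Suppose $v'<v$, and let $v'$ be the angle of $P'$ at target $k$. By $(*)$, $v'\equiv\theta_k^{max}$ and $v\notin\Theta_k$. The angle of $P$ at target $k$ is therefore $m$, and $m\equiv v'$ by $(**)$. This is impossible, since $m<v'<M<m+2\pi$. Hence $v=v'$. Now $\kappa=\kappa'$ on $[m',M]$, $\kappa'=2$ on $[M,M']$, and $\kappa'=0$ elsewhere. Take $E^*=[M,M']$.

Third, suppose that neither the pair $A,A'$ nor the pair $D,D'$ is nested. Then $M\not\equiv M'$, and we may take $M<M'<M+2\pi$. Let $(B,B')$ be either pair. If a point $t\in(M,M')$ belonged to $B\setminus B'$, we would have $B'\subseteq(t,M']\subseteq B$. So $\mathbf 1_B\le\mathbf 1_{B'}$ on $(M,M')$. By symmetry, the opposite inequality holds on the complementary arc. Again take $E^*=[M,M']$.

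Twin peaks are reversals of each other, so each terminal angle occurs once at each target. Apply $(*)$ to both if $v<M$, and $(**)$ to both if $s>0$. This gives $\theta_1^{max}\equiv\theta_2^{max}$. Reflection gives the statements for valleys.
\end{proof}

\begin{lemma}\label{l:cover}
If $\Theta_1\cup\Theta_2=\mathbb R$, at most four candidates survive.
\end{lemma}

\begin{proof}
For a zigzag, $(*)$ shows that $m$ lies outside one of the two intervals and $M$ outside the other. Then $A$ is a link, contrary to (C3). So there is no zigzag. Two intervals that cover the circle cannot share an upper endpoint or a lower endpoint. By Lemma \ref{l:peaks}, at most one peak and one valley survive. If no plain candidate survives, only $LSL$ and $RSR$ can be added to these.
\end{proof}

For the next two lemmas, let $\Theta_1\cup\Theta_2\ne\mathbb R$. Given a candidate, let $I_1=[a_1,b_1]$ and $I_2=[a_2,b_2]$ be the components of $\Theta_1$ and $\Theta_2$ that contain $\theta_d$ and $\theta_a$. Call the candidate \emph{left} if $b_1<a_2$, \emph{right} if $b_2<a_1$, and \emph{central} if $I_1$ meets $I_2$.

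Within each of these classes, the pair $(I_1,I_2)$ is unique up to a common shift by a multiple of $2\pi$, and we fix it. For the left class this holds because $0<a_2-b_1\le2\pi$ by (C2), and the right class is symmetric. For the central class it holds because $I_2$ cannot meet two components of $\Theta_1$.

\begin{lemma}\label{l:side}
Suppose two distinct left candidates survive. Then one is a peak and the other a valley, they are not both shortest, and $\Theta_1\cap\Theta_2=\emptyset$. The same holds for right candidates.
\end{lemma}

\begin{proof}
Left candidates have positive net turn, so the two are not twins and hence not comparable. By $(*)$, every left candidate has
\begin{equation}\label{eq:base}
[b_1,a_2]\subseteq J=A\cap[a_1,b_2].
\end{equation}
A left monotone candidate has $A=[b_1,a_2]$, so (T1) compares it with every left candidate. A left zigzag has $J=[a_1,b_2]$, so (T2) does the same. Plain candidates are excluded as well. By Lemma \ref{l:peaks}, the two paths are a peak $P$ and a valley $P'$.

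By \eqref{eq:base} and (T1), their ranges are not nested. If $s>0$, then $m=b_1\ge m'$. If $s=0$, then $M>v=b_2\ge M'$. In both cases it follows that $m'<m$ and $M'<M$. Put $p=m'+2\pi$. If $M\le p$, then \eqref{eq:under} holds with $E=[M',M]$. Therefore $p<M$.

We construct a third path. Put $a=a_1+2\pi$. Every $t\in[p,M]$ satisfies $a_2<t<b_1+2\pi$, so
\[
K_t=[\min(t,b_2),\,\max(t,a)]
\]
is a link containing $t$. Let $y(t)=z-\int_{K_t}e\,d\theta$ and $g(x)=1-\cos(\max(x,0))$. With the planar cross product, define
\[
h(t)=e(t)\times y(t)=e(t)\times z+g(t-b_2)-g(a-t).
\]
This function is $C^1$, and $h'(t)=-e(t)\cdot y(t)$. Computing $z$ along $P$ and along $P'$ gives
\begin{align*}
e(M)\times z&=-g(M-m)-g(M-b_2),\\
e(p)\times z&=g(M'-m')+g(a-p).
\end{align*}
Both ranges have length in $(0,2\pi)$, so $h(p)>0>h(M)$. At the first zero $t$ of $h$ we have $h'(t)\le0$. Thus $y(t)=s''e(t)$ with $s''\ge0$.

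Let $P''$ turn right from $\max(t,a)$ to $t$, go straight for a length $s''$, and turn right to $\min(t,b_2)$. This path is feasible. Its exit arc, if present, has headings in $[b_2,M]$, where $\kappa=2$. Its entry arc, if present, has headings in $[p,a]$, where $\kappa'=2$. Every feasible path has length
\[
e(t)\cdot z+\int(1-\cos(\theta-t))\,d\mu .
\]
The straight segment of $P''$ contributes nothing to this integral, while the bases of $P$ and $P'$ contribute positive amounts. Hence $2T''<T+T'$, and $P,P'$ are not both shortest.

Finally, suppose the intervals meet. Then $I_2$ meets $I_1+2\pi j$ for some $j\ge1$, so $a\le b_2$ and $P''$ has at most one arc. It is a candidate of type $S$, $RS$ or $SR$; condition (C3) holds because its base equals its range. By (T1), it undercuts $P$ or $P'$, a contradiction. Reflection gives the claim for right candidates.
\end{proof}

\begin{lemma}\label{l:central}
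At most two central candidates survive.
\end{lemma}

\begin{proof}
All candidates in this proof are central. By (C1), none is monotone, and we may assume that no plain one survives.

Suppose first that a zigzag $P$ survives. By reversal, let it be $RL_\psi R$, so that $J=[a_1,b_2]$, $m<a_1$ and $b_2<M$. A candidate with nonnegative net turn has its base in $J$, and is comparable with $P$ by (T2). So every surviving peak or valley has negative net turn. No two of them are twins, and hence at most one peak and one valley survive. If $LR_\psi L$ also survives, they must by symmetry have positive net turn too, and so there are none. It remains to show that a peak and a valley cannot both survive with $P$.

Let $P'$ be a surviving peak, so that $m'\in I_2$ and $v'\in I_1$. We claim that $a_2<a_1$. Suppose instead that $a_1\le a_2$. Then $v'>b_2$, since otherwise $J'\subseteq J$ and (T2) applies. Applying $(*)$ to $P'$ and to $P$ gives
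\[
M'<a_1+2\pi,\qquad v'\le b_1<m+2\pi .
\]
Work on $[a_1,a_1+2\pi]$, which contains $A'$. There $\kappa$ equals $1$ on $J$, $0$ on $N=[M,m+2\pi]$, and $2$ elsewhere. Since $v'>b_2$, we have $\kappa'\le\kappa$ outside $N$. If $M'\le M$, then (T1) applies. If $M'>M$, then $\kappa'\le\kappa$ outside $[M,M']$. On $[M,M']$ we have $\kappa'\ge\kappa$, because any of its points beyond $N$ lie in $[v',M']$. Either way $P$ and $P'$ are comparable, which is impossible. This proves the claim.

Reflection followed by reversal shows in the same way that a surviving valley forces $b_2<b_1$. If both inequalities hold, then $a_1-\epsilon\in I_2$ and $b_2+\epsilon\in I_1$ for small $\epsilon>0$. This contradicts (C3) for $P$.

Now suppose that no zigzag survives, and that there are three survivors. By Lemma \ref{l:peaks} and reflection, we may assume that two of them are twin peaks. Then $b_1\equiv b_2$, and so $b_1=b_2$ because $I_1$ meets $I_2$. Let $P$ be one of the twins. It differs from its reversal, so $m<v\le b_1$. By $(**)$, $s=0$. By $(*)$ for both twins, $(v,M]$ misses $\Theta_1\cup\Theta_2$. Every central candidate has its base in $I_1\cup I_2$, and is thus comparable with $P$ by (T2). This rules out the third survivor.
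\end{proof}

\begin{lemma}\label{l:ties}
Let $\tau=0.739\ldots$ solve $\tau=\cos\tau$, and let $0\le\epsilon\le0.1$. If $\Theta_1=\Theta_2=[-\epsilon,\epsilon]$ and $z=(-2\sin\epsilon,4\tau)$, there are exactly four shortest paths. If $\Theta_1=[-\epsilon,\epsilon]$, $\Theta_2=\pi+\Theta_1$ and $z=(1,0)$, there are at least two.
\end{lemma}

\begin{proof}
In the first instance, take the $LSL$ path with $A=[\epsilon,2\pi-\epsilon]$, $\phi=\pi/2$ and $s=4\tau$. Take also the $RL_\psi R$ path with $J=[-\epsilon,\epsilon]$ and $A=[-\tau,\pi+\tau]$. Both satisfy \eqref{eq:closure}, are candidates, and have length $2\pi+4\tau-2\epsilon$. The same is true of their reversals. As each type has at most one candidate, these four paths are all the monotone and zigzag candidates.

We have $2<|z|<3$, and the direction of $z$ is not in $\Theta_1$. So there is no plain candidate. For any feasible path, $n(u)$ and $n(v)$ are within $0.1$ of $(0,-1)$. For a peak, \eqref{eq:closure} gives $|z+n(u)+n(v)|\ge2$, whereas this norm is at most $4\tau-2+0.4<2$. So there is no peak. For a valley, \eqref{eq:closure} gives
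\[
4+s^2=|z-n(u)-n(v)|^2\ge(4\tau+1.8)^2>20,
\]
so $s>4$. Also,
\[
s+\sin(u-m)+\sin(v-m)=e(m)\cdot z<3 .
\]
Both sines must be negative. Hence both arcs exceed $\pi$, and the length exceeds $2\pi+4$. By Lemma \ref{l:cand}, the four paths above are exactly the shortest paths.

The second instance is invariant under reflection, and no feasible path is its own reflection.
\end{proof}

\begin{lemma}\label{l:needed}
Part (e) of Theorem \ref{thm:main} holds.
\end{lemma}

\begin{proof}
By the two symmetries, it suffices to treat $S$, $LSL$, $LS$, $LSR$ and Case 2. For $S$, let the direction of $z$ be interior to both intervals.

Next let $\Theta_1=[-0.1,0]$ and $\Theta_2=[0.2,0.4]$. For a real number $t$, join $t$ by an arc to the nearest point of each of these two real intervals. Let $\gamma(t)$ be the total displacement of the two arcs. Then $\gamma'(t)=\sigma(t)e(t)$ for a nondecreasing step function $\sigma$. Put $z=\gamma(\phi)+e(\phi)$ with $\phi=0.1$, $0.3$ or $0.5$. This gives a candidate with $s=1$, of type $LSL$, $LS$ or $LSR$ respectively, and of length at most $1.6$.

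A shortest path therefore belongs to Case 1. By (C1), it satisfies $z=\gamma(\phi')+s'e(\phi')$ with $s'\ge0$ and $|\phi'-\phi|<\pi$. Suppose $\phi'\ne\phi$. Label the two headings $\phi_1<\phi_2$, with straight lengths $s_1,s_2$. Then
\[
s_1e(\phi_1)-s_2e(\phi_2)=\int_{\phi_1}^{\phi_2}\sigma e\,d\theta .
\]
Choose $t\in[\phi_1,\phi_2]$ so that $\sigma(\theta)(\theta-t)\ge0$ on this interval. The cross product of $e(t)$ with the left side is nonpositive. With the right side it is positive, unless $\sigma=0$ almost everywhere there. Hence $s_1e(\phi_1)=s_2e(\phi_2)$, which is impossible because one of the lengths is positive. So the constructed path is the only shortest path.

For Case 2, let $P_0$ be the left arc from heading $0$ to $\psi_0=3\pi/2$. Its displacement $z_0$ has direction $3\pi/4$. Consider the instance $\Theta_1=\{0\}$, $\Theta_2=\{\psi_0\}$, $z=z_0$. A feasible path with $|A|\le\pi$ would have $A\subseteq[-\pi,\pi/2]$, contrary to Fact \ref{f:chord}. The candidate $P_0$ has no twin, so by (T2) it undercuts every other candidate. It is thus the only shortest path.

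Now choose $a_1,b_1,m$ within $\epsilon$ of $0$, and $a_2,b_2,M$ within $\epsilon$ of $\psi_0$, with $a_1,m<b_1$ and $b_2,M>a_2$. Put $\Theta_k=[a_k,b_k]$. Let $P$ be the sweep with range $[m,M]$ and base $[m,M]\cap[a_1,b_2]$, and let $z$ be its displacement. For small $\epsilon$, $P$ is a candidate of Case 2 without a twin.

As $\epsilon\to0$, all shortest paths of these instances converge uniformly to $P_0$, by the Arzel\`a--Ascoli theorem and the uniqueness just proved. So for small $\epsilon$, a shortest path $Q$ has $J_Q\subseteq[a_1,b_2]$ and $|A_Q|>\pi$. By (T2), $P$ undercuts $Q$ unless $Q=P$. The four choices of strict signs for $m-a_1$ and $M-b_2$ give the four types of Case 2.

In all these examples, (C1) shows that the path is a candidate of no other type. The arguments remain valid when the interval endpoints and the parameters $(\phi,s)$ or $(m,M)$ are perturbed. The Jacobian of $z$ with respect to these parameters is a nonzero multiple of $s$ or of $\sin(M-m)$, and so does not vanish. The examples therefore fill open sets of instances.
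\end{proof}

We can now finish the proof. Part (a) is Lemma \ref{l:cand}. If the intervals cover the circle, Lemma \ref{l:cover} gives (b). If they meet without covering it, Lemmas \ref{l:side} and \ref{l:central} allow at most one left, one right and two central survivors.

If the intervals are disjoint, there is no central candidate. By Lemma \ref{l:side}, each of the other two classes has at most two survivors and at most one shortest path. Four survivors would include two peaks. By Lemma \ref{l:peaks} these would be twins, and the intervals would share an endpoint. This proves (c) and completes (b). Parts (d) and (e) follow from (c) and Lemmas \ref{l:ties} and \ref{l:needed}.

\section{Solution for the Special Case}

The proof allows an interval to be a single angle. It therefore also covers the problem with a given departure angle, for which ten types of path are listed in \cite{mrcg}.

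\begin{theorem}
Let the targets be distinct, let $\theta_d$ be given, and let $\Theta_2$ be a closed interval. Every shortest path is a surviving candidate for $\Theta_1=\{\theta_d\}$, and one of the following holds.
\begin{enumerate}[{Case} 1:]
\item $\theta_d\notin\Theta_2$. At most three candidates survive, and at most two paths are shortest. If two are shortest, their net turns have opposite signs.
\item $\theta_d\in\Theta_2$. At most four candidates survive.
\end{enumerate}
With $\Theta_2$ a single angle, two shortest paths can occur in Case 1 and four in Case 2.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:main} with $\Theta_1=\{\theta_d\}$. In Case 1, Lemma \ref{l:side} shows that of two shortest paths, one is left and the other is right. The last statement is Lemma \ref{l:ties} with $\epsilon=0$.
\end{proof}

When $\Theta_2$ is also a single angle, this is the classical Dubins problem, whose synthesis is given in \cite{bui}. We claim no novelty for that case.

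\end{document}
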